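\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\LK}{\mathbf{LK}}
\newcommand{\LKID}{\mathsf{LKID}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Schemata, Herbrand Systems and the Two-Hydra Statement: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A proof schema describes an infinite family of proofs by recursion. Leitsch, Loli\'c and Mahler obtained two results for schemata based on point transition systems. First, if the end-sequents are skolemized and prenex and the cuts are quantifier-free, the schema has a sound and complete Herbrand system. Second, a schema proves the 2-Hydra statement, which is unprovable in $\LKID$ over the signature $\{0,s,N,P\}$. We give short, self-contained proofs of both results. The first is reduced to splitting a path at a recursive call. For the second we write down the schema directly, without translating a cyclic proof. We also reprove the unprovability theorem of Berardi and Tatsuta, replacing their quantifier elimination and measure argument by one automorphism of an ultrapower.
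\end{abstract}

\section{Introduction}

Much of the content of a first-order proof lies in the terms it substitutes for quantified variables. For cut-free proofs of prenex sequents, Herbrand's theorem, in the form of Gentzen's midsequent theorem~\cite{Gen}, collects these terms in a valid quantifier-free sequent. For an inductive proof no single finite collection need suffice. One can instead represent the proof by a \emph{proof schema}, a recursively defined family of ordinary proofs, and describe the terms by a recursion as well. Such a description is called a \emph{Herbrand system}.

Herbrand systems for schemata with one parameter were studied in~\cite{LPW}. Point transition systems, which admit more general recursions, were used for refutations in~\cite{CLL}. Leitsch, Loli\'c and Mahler~\cite{LLM} carried them over to the sequent calculus. They showed that the Herbrand systems of skolemized prenex schemata with quantifier-free cuts are sound and complete \cite[Theorem~3.1]{LLM}. Their construction uses yields of traces, partial substitutions and accumulated parameter substitutions, and it distinguishes three cases in the definition, the evaluation and the soundness proof.

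They also compared schemata with the system $\LKID$ of explicit induction~\cite{BS}. Berardi and Tatsuta~\cite{BT} had shown that the 2-Hydra statement has a cyclic proof but no $\LKID$-proof in the signature $\{0,s,N,P\}$. In~\cite{LLM} the cyclic proof is translated into a schema, which separates schemata from $\LKID$ \cite[Theorem~6.2, Corollary~6.1]{LLM}. The harder half of this separation is the unprovability, which is cited there. Its proof \cite[Sections~5--8]{BT} constructs a family of partial bijections on a nonstandard model, proves quantifier elimination for it, and determines the possible measures of definable sets.

We simplify both arguments. For Herbrand systems we record substitutions as words read along paths. The three cases become one equation, and soundness and completeness become one equality. Reading instances off ancestor paths is standard~\cite{HLWW}, and viewing them as the language of a grammar is due to Hetzl and his coauthors (see~\cite{HS}, and~\cite{AEL} for cyclic proofs). Our contribution here is the shorter argument for schemata.

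For the 2-Hydra statement we keep the recursion, its termination measure and, up to presentation, the countermodel of~\cite{BT}. The new step is the proof that this model satisfies induction, which needs no description of the definable sets. We exchange two isomorphic connected components of an ultrapower, a device familiar from the locality of first-order logic (cf.~\cite{Gai}). A similar model with a doubling function was treated earlier by Friedman~\cite{Fri}, also by quantifier elimination.

Section~\ref{sec.schemata} recalls proof schemata, Section~\ref{sec.herbrand} treats Herbrand systems, and Section~\ref{sec.hydra} proves the separation. No result of~\cite{LLM} or~\cite{BT} is used in the proofs. We rely on two textbook theorems, propositional completeness and \L o\'s's theorem, and state each where it is needed. The general translation procedure for cyclic proofs in~\cite{LLM} is neither used nor reconsidered.

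\section{Proof Schemata}\label{sec.schemata}

We recall the formalism of~\cite{LLM}. \emph{Parameters} are distinguished variables ranging over $\NN$. The set $T_0$ consists of the terms built from parameters, $0$, the successor $s$ and the predecessor $p$, where $p0=0$. Closed $T_0$-terms are identified with the numerals they denote. The language may contain further function and predicate symbols. A \emph{comparison} is an atom $t\circ t'$ with $t,t'\in T_0$ and $\circ\in\{=,<,>,\le,\ge\}$. A \emph{condition} is a Boolean combination of comparisons without $p$.

Derivations are formed in Gentzen's calculus $\LK$ on multisets, and parameters may not be eigenvariables. Each $\forall_l$- or $\exists_r$-inference comes with the term it substitutes. The \emph{axioms under a condition $C$} are the atomic sequents valid in logic with equality, together with the sequents of comparisons that hold in $\NN$ whenever $C$ does. For example, $\vdash spn=n$ is an axiom under $n>0$.

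\begin{definition}[proof schema]\label{def.schema}
A \emph{proof schema} has finitely many proof symbols, one of which is the main symbol. Each symbol $\rho$ has a tuple $\vec n$ of parameters, an end-sequent $S_\rho(\vec n)$ and a definition
\[
\rho(\vec n)=\{C_1\colon\xi_1,\ \dots,\ C_r\colon\xi_r\}
\]
containing no other parameters. Every tuple $\vec a$ of numbers satisfies exactly one of the conditions $C_i$, and we say that it \emph{selects} $\xi_i$. The \emph{component} $\xi_i$ is a derivation of $S_\rho(\vec n)$. Each of its leaves is an axiom under $C_i$ or a \emph{call} $\rho'(\vec t\,)$, that is, a sequent $S_{\rho'}(\vec t\,)$ labeled with a symbol $\rho'$ and a tuple $\vec t$ of $T_0$-terms.

The \emph{point transition system} has a transition $(\rho,\vec a)\to(\rho',\vec t(\vec a))$ for every call $\rho'(\vec t\,)$ in the component selected by $\vec a$. It is required to be \emph{canonic}: there is a well-founded order $\prec$ on tuples such that $\vec t(\vec a)\prec\vec a$ whenever some chain of calls leads from the symbol $\rho'$ back to $\rho$. The schema \emph{proves} the end-sequent of its main symbol.
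\end{definition}

There is no infinite sequence of transitions. Otherwise, from some point on every symbol in the sequence would recur, and the tuples would descend forever. We may therefore use recursion and induction along transitions.

\begin{definition}[evaluation]
Let $\vec a$ select the component $\xi$ of $\rho$. The proof $\pi(\rho,\vec a)$ is obtained from $\xi(\vec a)$ by attaching $\pi(\rho',\vec t(\vec a))$ at every call $\rho'(\vec t\,)$.
\end{definition}

Substituting numerals for parameters preserves inferences, because parameters are not eigenvariables. Hence $\pi(\rho,\vec a)$ is an $\LK$-proof of $S_\rho(\vec a)$. Its leaves are atomic sequents valid in logic with equality and true sequents of closed comparisons.

\section{Herbrand Systems}\label{sec.herbrand}

As in \cite[Section~3]{LLM}, we assume in this section that all cuts are quantifier-free and that every $S_\rho$ is skolemized and prenex. The latter means that each formula has the form
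\[
Qx_1\cdots Qx_k\,F(x_1,\dots,x_k)\qquad(k\ge0,\ F\text{ quantifier-free}),
\]
with $Q=\forall$ in the antecedent and $Q=\exists$ in the succedent. This form passes from the conclusion of an inference to its premises. So the only quantifier inferences are $\forall_l$ and $\exists_r$, and propositional inferences act on quantifier-free formulas only.

\begin{definition}[paths and instances]
In a derivation, draw an edge from each formula occurrence in the conclusion of an inference to each of its immediate ancestors. Thus a principal formula points to the auxiliary formulas, and a context formula points to its copy. Label the edge leaving the principal formula of a quantifier inference with the substituted term. A path \emph{reads} the word formed by its labels.

Let $\mu$ be an occurrence of $Qx_1\cdots Qx_k\,F$ in the end-sequent. A path from $\mu$ to a quantifier-free occurrence reads a word $w=(t_1,\dots,t_k)$ and passes through $F(w)$. We call $F(w)$ a \emph{Herbrand instance} of $\mu$ and identify $w$ with the substitution $\{x_1\leftarrow t_1,\dots,x_k\leftarrow t_k\}$. In a proof, a path from $\mu$ into an axiom is a \emph{trace}.
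\end{definition}

A Herbrand instance that stems from weakenings alone lies on no trace, and one may keep it or discard it. To cover both conventions, we fix a \emph{marking}: in each component, a set of quantifier-free occurrences that includes all occurrences in axioms. The \emph{full marking} consists of all quantifier-free occurrences. An evaluated proof inherits the marks of all its components. For a component or evaluated proof $\varphi$, put
\[
L_\varphi(\mu)=\{w\mid\text{some path in $\varphi$ from $\mu$ to a marked occurrence reads }w\}.
\]
Paths of length zero are allowed.

\begin{definition}[Herbrand system]
The \emph{Herbrand system} of a schema has an unknown set of words $\Theta_{\rho,\mu}(\vec n)$ for each symbol $\rho$ and each occurrence $\mu$ in $S_\rho$. Each case $C\colon\xi$ in the definition of $\rho$ contributes the equation
\begin{equation}\label{eq.system}
\Theta_{\rho,\mu}(\vec n)\;=\;L_\xi(\mu)\ \cup\ \bigcup\, w\cdot\Theta_{\rho',\mu'}(\vec t\,)\qquad\text{if }C.
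\end{equation}
The union ranges over the paths in $\xi$ from $\mu$ to an occurrence $\mu'$ in a call $\rho'(\vec t\,)$. Here $w$ is the word read by the path, and the dot is concatenation. To evaluate $\Theta_{\rho,\mu}(\vec a)$, substitute $\vec a$ in the selected equation and evaluate its right-hand side recursively.

The \emph{Herbrand sequent} $H_\rho(\vec a)$ results from $S_\rho(\vec a)$ by replacing each occurrence $\mu$ of a quantified formula $Q\vec x\,F$ with the formulas $F(w)$, $w\in\Theta_{\rho,\mu}(\vec a)$.
\end{definition}

The system is finite and is read directly off the components.

\begin{example}
Suppose that a component instantiates $\forall x\forall y\,R(x,y)$ with $g(n)$ and passes the formula $\forall y\,R(g(n),y)$ to position $\mu'$ of a call $\rho'(n)$. This path contributes $g(n)\cdot\Theta_{\rho',\mu'}(n)$. The caller supplies the first letter of each word and the called proof supplies the second.
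\end{example}

Marking just the quantifier-free occurrences in leaves gives the system of \cite[Definition~3.8]{LLM}. Its first clause is $L_\xi(\mu)$. Its second and third clauses are the summands with $\mu'$ quantified and $w$ empty or nonempty, and its parameter substitution appears as the argument $\vec t$. Our summands with $\mu'$ quantifier-free add nothing, since they contain at most the word $w$, which is already in $L_\xi(\mu)$.

\begin{theorem}\label{thm.herbrand}
Consider a proof schema with skolemized prenex end-sequents and quantifier-free cuts, and any marking. For every $\rho$ and $\vec a$, with $\pi=\pi(\rho,\vec a)$, the following hold.
\begin{enumerate}
\item For every occurrence $\mu$ in $S_\rho$, the evaluation of $\Theta_{\rho,\mu}(\vec a)$ terminates and
\[
\Theta_{\rho,\mu}(\vec a)=L_\pi(\mu).
\]
Hence the system is \emph{sound}: it generates only Herbrand instances of $\mu$ in $\pi$. It is also \emph{complete}: it generates every instance on a trace and, under the full marking, every Herbrand instance of $\mu$ in $\pi$.
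\item $H_\rho(\vec a)$ is a propositional consequence of the axioms of $\pi$. In particular, it is valid modulo equality and the truth values of closed comparisons.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We use induction along transitions. Let $\vec a$ select $\xi$. Substituting $\vec a$ into $\xi$ instantiates the labels and leaves the edges and marks unchanged. The paths in $\pi$ from $\mu$ to a mark are therefore exactly the following:
\begin{itemize}
\item the paths in $\xi(\vec a)$ from $\mu$ to a mark of $\xi$;
\item the paths in $\xi(\vec a)$ from $\mu$ to some $\mu'$ in a call $\rho'(\vec t\,)$, continued by a path from $\mu'$ to a mark of $\pi(\rho',\vec t(\vec a))$.
\end{itemize}
By the induction hypothesis, the evaluation of $\Theta_{\rho',\mu'}(\vec t(\vec a))$ terminates and returns exactly the words read by these continuations. So the right-hand side of~\eqref{eq.system} evaluates to $L_\pi(\mu)$. Soundness and completeness follow, since marked occurrences are quantifier-free and include those in axioms.

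2. Take a truth assignment to the atoms that falsifies $H_\rho(\vec a)$. Call a quantifier-free occurrence \emph{bad} if it is true and in an antecedent, or false and in a succedent. Walk from the end-sequent of $\pi$ up to an axiom as follows. At a cut, choose the premise whose cut formula is bad. At a propositional inference with a bad principal formula, choose a premise whose auxiliary formulas are all bad; the truth table of the connective provides one. Otherwise choose any premise. Along this walk, ancestors of bad occurrences are bad.

Consider any occurrence in the axiom reached, and follow its descendants downwards as long as they are quantifier-free. We stop at a cut formula, in the end-sequent, or at the auxiliary formula of a quantifier inference. In the first case this last occurrence is bad by the choice of the walk. In the second it is bad because it belongs to $H_\rho(\vec a)$. In the third, the descendants continue to the end-sequent without changing sides, since quantified formulas enter neither cuts nor propositional inferences. The occurrence is then an instance on a trace. By part~1 it belongs to $H_\rho(\vec a)$, on the same side, so it is again bad. Thus every occurrence in the axiom is bad, and the assignment falsifies an axiom of $\pi$.
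\end{proof}

\section{The Two-Hydra Example}\label{sec.hydra}

We first give a schema for the 2-Hydra statement and then show that $\LKID$ does not prove it.

\subsection{The Two-Hydra Statement}

Let $\Sigma_N=\{0,s,N,P\}$, where $N$ is unary and $P$ is binary, and write $1$ for $s0$.

\begin{definition}[2-Hydra statement~\cite{BT}]
The \emph{2-Hydra statement} $H$ says that the following formulas together imply $\forall u\forall v\,(Nu\land Nv\to P(u,v))$:
\begin{align*}
H_a&\colon\ \forall u\,\bigl(Nu\to P(0,0)\land P(1,0)\land P(u,1)\bigr),\\
H_b&\colon\ \forall u\forall v\,\bigl(Nu\land Nv\to(P(u,v)\to P(su,ssv))\bigr),\\
H_c&\colon\ \forall v\,\bigl(Nv\to(P(sv,v)\to P(0,ssv))\bigr),\\
H_d&\colon\ \forall u\,\bigl(Nu\to(P(su,u)\to P(ssu,0))\bigr).
\end{align*}
Let $\Gamma$ consist of these formulas and the productions $N0$ and $\forall u\,(Nu\to Nsu)$. For proof schemata, $H$ is expressed by the sequent $\Gamma,Nx,Ny\vdash P(x,y)$ with parameters $x,y$.
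\end{definition}

In~\cite{LLM} the hypotheses are first rewritten with predecessors. This replaces $\Gamma$ by the list $\Gamma'$ consisting of $N0$, $P(0,0)$, $P(1,0)$, the two formulas
\[
\forall u\,(u\ge1\to(Npu\to Nu)),\qquad\forall u\,(u\ge1\to(Nu\to Npu)),
\]
and
\begin{align*}
H'_a&\colon\ \forall u\,\bigl(Nu\to P(u,1)\bigr),\\
H'_b&\colon\ \forall u\forall v\,\bigl(Nu\land Nv\to(u>0\land v>1\to(P(pu,ppv)\to P(u,v)))\bigr),\\
H'_c&\colon\ \forall v\,\bigl(Nv\to(v>1\to(P(pv,ppv)\to P(0,v)))\bigr),\\
H'_d&\colon\ \forall u\,\bigl(Nu\to(u>1\to(P(pu,ppu)\to P(u,0)))\bigr).
\end{align*}
One construction handles both versions.

\subsection{A Direct Proof Schema}

All recursive components and base cases come from a single derived rule.

\begin{lemma}\label{lem.rule}
Let $\Delta$ be a list of universal sentences and let $A,B_1,\dots,B_m$ be atoms. Suppose that $B_1,\dots,B_m\vdash A$ follows propositionally from finitely many instances of $\Delta$ and axioms under $C$. Then $\Delta\vdash A$ has a derivation with quantifier-free cuts from the sequents $\Delta\vdash B_j$ and axioms under $C$.
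\end{lemma}

\begin{proof}
Propositional $\LK$ with cut derives every propositional consequence of a finite set of quantifier-free sequents from that set~\cite{Buss}. So, writing $I$ for the list of instances, we can derive $I,B_1,\dots,B_m\vdash A$ from the axioms. Turn $I$ into $\Delta$ by $\forall_l$, weakening and contraction. Then cut each $B_j$ against $\Delta\vdash B_j$ and contract.
\end{proof}

\begin{theorem}\label{thm.hydra}
For $\Delta=\Gamma$ and for $\Delta=\Gamma'$, the sequent $\Delta,Nx,Ny\vdash P(x,y)$ is provable by a proof schema with quantifier-free cuts.
\end{theorem}

\begin{proof}
We use a symbol $\nu(n)$ with end-sequent $\Delta\vdash Nn$ and a symbol $\rho(x,y)$ with end-sequent $\Delta\vdash P(x,y)$. The main symbol calls $\rho(x,y)$ and adds $Nx,Ny$ by weakening. The components of $\nu$ and $\rho$ are obtained by applying Lemma~\ref{lem.rule} to the rows below, where brackets denote instantiation. Besides the call listed, each row calls $\nu(t)$ for every term $t$ in its brackets.
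\[
\begin{array}{c|l|l|l|l}
&\text{condition}&\text{instances of }\Gamma&\text{instances of }\Gamma'&\text{call}\\\hline
\nu&n=0&N0&N0&\\
&n>0&Npn\to Nspn&n\ge1\to(Npn\to Nn)&\nu(pn)\\\hline
\rho&y=1\lor(y=0\land x\le1)&H_a[x]&P(0,0),\,P(1,0),\,H'_a[x]&\\
&x>0\land y>1&H_b[px,ppy]&H'_b[x,y]&\rho(px,ppy)\\
&x=0\land y>1&H_c[ppy]&H'_c[y]&\rho(py,ppy)\\
&x>1\land y=0&H_d[ppx]&H'_d[x]&\rho(px,ppx)
\end{array}
\]
We check the hypothesis of the lemma. In the third row, the instances and $Nx$ give $P(0,0)$, $P(1,0)$ and $P(x,1)$. These imply $P(x,y)$ by equality axioms and the axioms $\vdash y=1,\,y=0$ and $\vdash y=1,\,x=0,\,x=1$. In every other row, up to equations implied by the condition, the conclusion of the instance is the atom to be proved, and its premises are called atoms or comparisons implied by the condition. For example, $H_c[ppy]$ requires $sppy=py$, $ssppy=y$ and $x=0$. All these equations and comparisons are axioms under the condition.

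The conditions of each symbol form a partition. The only calls lying on a cycle are the four in the last column, and each lowers the largest entry of the tuple. Ordering tuples by their largest entry therefore shows that the point transition system is canonic.
\end{proof}

\begin{example}
Theorem~\ref{thm.herbrand} applies to this schema. Under the full marking, its Herbrand system collects the instances in the rows visited. For $(x,y)=(1,5)$ the calls of $\rho$ are $(1,5)\to(0,3)\to(2,1)$. Besides instances of the productions for $N$, we obtain $H_b[0,3],H_c[1],H_a[2]$ from $\Gamma$, and $H'_b[1,5],H'_c[3],H'_a[2]$ from $\Gamma'$.
\end{example}

\subsection{A Countermodel with Induction}

Following~\cite{BT}, let $M=\NN\cup\{\omega+z\mid z\in\ZZ\}$, where $\omega$ is a formal symbol. The function $s$ adds $1$, and $N$ holds everywhere. Define $f\colon M\to M$ by
\[
f(n)=\omega+2n,\qquad f(\omega+n)=2n\quad(n\ge0),\qquad f(\omega-n)=\omega-2n\quad(n\ge1),
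\]
and let $P(u,v)$ hold exactly if $v\ne f(u)$. An element $n$ or $\omega+z$ is \emph{even} if $n$ or $z$ is even. The functions $s$ and $f$ are injective, $0$ is not a successor, all values of $f$ are even, and
\begin{equation}\label{eq.double}
f(su)=ssf(u)\qquad\text{unless }su=\omega.
\end{equation}

\begin{lemma}\label{lem.false}
$M$ satisfies $\Gamma$, but $P(0,\omega)$ is false in $M$.
\end{lemma}

\begin{proof}
The productions for $N$ are trivially true. $H_a$ holds because $f(0)$ and $f(1)$ are nonzero and $1$ is odd. We check the other formulas by contraposition. For $H_b$, let $f(su)=ssv$. Since $f(\omega)=0$, we have $su\ne\omega$, so~\eqref{eq.double} gives $f(u)=v$. For $H_c$ and $H_d$, each of $f(0)=ssv$ and $f(ssv)=0$ forces $v=\omega-2$, and then $f(sv)=f(\omega-1)=v$. Finally, $f(0)=\omega$.
\end{proof}

It remains to verify induction. The idea is that, for large $i$, the structure looks the same near $2^i$ as near $\omega-2^i$. We use \L o\'s's theorem \cite[Section~4.1]{CK}: a first-order formula holds of classes of sequences in an ultrapower if and only if the set of indices at which it holds of their entries belongs to the ultrafilter.

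\begin{lemma}\label{lem.induction}
Let $X\subseteq M$ be defined by a first-order $\Sigma_N$-formula $F(u)$ with constants from $M$. If $X$ contains $0$ and is closed under $s$, then $X=M$.
\end{lemma}

\begin{proof}
Let $M^*$ be the ultrapower of $(M,0,s,f)$ by a nonprincipal ultrafilter on $\NN$, and identify $M$ with the classes of constant sequences. Since $N$ and $P$ are definable in $(M,0,s,f)$, we may regard $F$ as a formula of this language. For $k,d\in\ZZ$ define elements of $M^*$ by giving their $i$-th entries for large $i$:
\[
\alpha_{k,d}=\begin{cases}[\,2^{i+k}+d\,]&k\text{ even},\\ {}[\,\omega+2^{i+k}+d\,]&k\text{ odd},\end{cases}
\qquad\qquad
\beta_{k,d}=[\,\omega-2^{i+k}+d\,].
\]
Each of these sequences differs from every other one, and from every constant, for all large $i$. So the elements are pairwise distinct and lie outside $M$. Let $D$ be the set of all of them. For both $\gamma=\alpha$ and $\gamma=\beta$, the definitions of $s$ and $f$ give
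\begin{equation}\label{eq.grid}
s(\gamma_{k,d})=\gamma_{k,d+1},\qquad f(\gamma_{k,d})=\gamma_{k+1,2d}.
\end{equation}

Neither $s$ nor $f$ maps an element outside $D$ into $D$. Indeed, both are injective on $M^*$, and $\gamma_{k,d}=s(\gamma_{k,d-1})$. For even $d$ we have $\gamma_{k,d}=f(\gamma_{k-1,d/2})$. For odd $d$ the entries of $\gamma_{k,d}$ are eventually odd, so it is not a value of $f$.

Together with~\eqref{eq.grid}, this shows that exchanging every $\alpha_{k,d}$ with $\beta_{k,d}$, and fixing all other elements, is an automorphism of $M^*$. It fixes $M$ pointwise and hence preserves $F$.

Now $X\supseteq\NN$, so $F$ holds of $\alpha_{0,0}=[2^i]$. Therefore $F$ holds of $\beta_{0,0}=[\omega-2^i]$, and $\omega-2^i\in X$ for infinitely many $i$. As $X$ is closed under $s$, it contains every $\omega+z$.
\end{proof}

\subsection{Expressive Power of Proof Schemata}

Over $\Sigma_N$, the system $\LKID$~\cite{BS} is the classical sequent calculus with equality and cut, extended by the productions for $N$ and the induction rule
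\[
\frac{\Pi\vdash F(0),\Lambda\qquad\Pi,F(u)\vdash F(su),\Lambda\qquad\Pi,F(t)\vdash\Lambda}{\Pi,Nt\vdash\Lambda}.
\]
Here $F$ is any $\Sigma_N$-formula and $u$ is fresh. The \emph{$(0,s)$-axioms} say that, on $N$, the successor is injective and never $0$.

\begin{theorem}[Berardi and Tatsuta]\label{thm.lkid}
$\LKID$ over $\Sigma_N$, even with the $(0,s)$-axioms, proves neither $H$ nor the sequent $\Gamma,Nx,Ny\vdash P(x,y)$.
\end{theorem}

\begin{proof}
Every provable sequent holds in $M$ under all valuations. This is clear for the logical rules, the productions and the $(0,s)$-axioms. For the induction rule, suppose that the premises hold under all valuations and that some valuation makes all of $\Pi$ true and all of $\Lambda$ false. By the first two premises, the set defined by $F$ under this valuation contains $0$ and is closed under $s$. By Lemma~\ref{lem.induction}, $F(t)$ is true, contradicting the third premise. By Lemma~\ref{lem.false}, however, both $H$ and the sequent fail in $M$.
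\end{proof}

\begin{corollary}
Proof schemata based on point transition systems, even with quantifier-free cuts only, prove a $\Sigma_N$-statement that is not provable in $\LKID$ over $\Sigma_N$ with the $(0,s)$-axioms.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm.hydra} for $\Delta=\Gamma$ with Theorem~\ref{thm.lkid}.
\end{proof}

The signature is the same as in the original separation, and it matters: $\LKID$ with the $(0,s)$-axioms and an additional inductive predicate $\le$ does prove $H$ \cite[Theorem~3.7]{BT}.

\section{Conclusion}

For skolemized prenex schemata with quantifier-free cuts, the Herbrand system is correct because a path in an evaluated proof splits at its first call. The argument uses nothing about the point transition system beyond termination. The separation from $\LKID$ over $\Sigma_N$ rests on a table of six cases and on the exchange $\alpha_{k,d}\leftrightarrow\beta_{k,d}$. It would be interesting to know for which other terminating recursions over $0$, $s$ and $p$ such an exchange yields unprovability in $\LKID$.

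\end{document}
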